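# One Controller Brings the Displacement, Smear, and Jitter Variances of a Linear Pointing System Within a Constant Factor of Optimal Across Exposure Times

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Motion of the line of sight while the shutter is open degrades the image recorded by an optical payload. This motion is commonly split into displacement (its mean), smear (its linear trend), and jitter (the remainder). Their covariances are used to state pointing requirements and to predict the modulation transfer function (MTF) [1, 2]. For a linear closed loop driven by white noise, Bayard [3] computed the displacement covariance and the combined smear and jitter covariance exactly. Seiler, Pittelkau, and Biertümpfel [4] recently obtained all three covariances from one matrix exponential.

These methods evaluate one controller at one exposure time $T$. A payload, however, uses many exposure times, chosen according to the target and the observing conditions [5]. Each metric and each $T$ emphasizes a different frequency band, and feedback that suppresses motion in one band tends to amplify it in another. The satellite example in [4] exhibits such a trade-off. The mismatch can be arbitrarily large. In Section IV, the minimum-variance controller has a jitter variance of order $T$ as $T\to0$, although order $T^4$ is attainable. One might therefore expect that a wide range of exposure times requires many controllers.

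This paper shows that one controller suffices, up to an absolute constant. The setting is any stabilizable and detectable linear time-invariant (LTI) system, with performance measured by the traces of the covariances and no bound on control effort. On any range $0<T_1\le T\le T_2<\infty$, a single LTI controller brings accuracy, displacement, smear, and jitter within a constant factor of the optimum for each metric and each $T$ separately. An optimum equal to zero is approached within any tolerance. The constant depends on neither the system nor the range.

For accuracy, jitter, and combined smear and jitter, the root-mean-square (RMS) factor is 3, and no factor below 2.61 is possible. A related bound holds for the exact mean-square MTF along a fixed direction. If control effort is limited, the worst-case price of near-optimal jitter is a factor of order $\log(T_2/T_1)$ in effort.

Multiobjective $H_2$ synthesis [6, 7] computes the trade-off among finitely many objectives for a given system. We know of no earlier bound on the trade-off among exposure times that holds for all systems. The proof uses the Youla parameterization [8] and the convexity argument of [6, 7]. Splitting a Hardy-space function by an analytic partition of unity is a technique from interpolation theory [9, 10]. Rychkov's universal extension operator [11] and Kalyabin's best extensions from a half-line [12] are analogous results for function spaces. The new steps are explicit complementary filters whose sharp constants do not depend on the number of filters, and a uniform corona condition for the pointing weights. The latter allows a theorem of Treil and Wick [13] to be applied.

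Section II defines the model and states the results. Section III constructs the controller. Section IV gives examples that prove the lower bounds. Three scalar inequalities are verified in the Appendix.

## II. Problem Formulation

### A. System Model

The bus, payload, sensors, and disturbance shaping filters are described by

$$
\dot x=Ax+B_ww+B_uu,\qquad p=Cx,\qquad y=C_yx+D_yw. \tag{1}
$$

Here $w$ is unit-intensity Gaussian white noise, $u$ is the control, $y$ is the measurement, and $p$ is the image motion. The matrix $C$ may include a fixed weighting of the focal-plane axes or select one direction. We assume that $(A,B_u)$ is stabilizable and $(A,C_y)$ is detectable. The system may be unstable, nonminimum phase, or underactuated.

A *controller* is a proper, finite-dimensional LTI law $u=Ky$ that internally stabilizes Eq. (1). The loop is in statistical steady state. The closed-loop transfer matrix from $w$ to $p$ is denoted by $H_K$. It is stable and strictly proper.

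### B. Pointing Metrics (Variances)

Let $\bar p+(t/T-1/2)\bar s$ be the least-squares fit to $p(t)$ on $[0,T]$. The matrices $\Sigma_A$, $\Sigma_D$, and $\Sigma_S$ are the covariances of $p(t)$, $\bar p$, and $\bar s$. The matrix $\Sigma_J$ is the covariance of the residual, averaged over the exposure.

A *weight* is a bounded, even, measurable function that is positive almost everywhere. For a weight $W$, define

$$
P(K,W)=\frac1{2\pi}\int_{-\infty}^{\infty}W(\omega)\,\|H_K(j\omega)\|_F^2\,d\omega . \tag{2}
$$

Each metric $P_m(K,T)$ in Table 1 has the form (2), with weight $W_m(\theta)$ evaluated at $\theta=\omega T$ [1, 2].

**Table 1. Pointing metrics**

| $m$ | Name | $P_m(K,T)$ | $W_m(\theta)$ |
|---|---|---|---|
| $A$ | accuracy | $\operatorname{tr}\Sigma_A$ | $1$ |
| $D$ | displacement | $\operatorname{tr}\Sigma_D$ | $2(1-\cos\theta)/\theta^2$ |
| $S$ | smear | $\operatorname{tr}\Sigma_S/12$ | $12\,(2\sin\frac\theta2-\theta\cos\frac\theta2)^2/\theta^4$ |
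| $J$ | jitter | $\operatorname{tr}\Sigma_J$ | $1-W_D-W_S$ |
| $B$ | blur ("smitter") | $\operatorname{tr}(\Sigma_S/12+\Sigma_J)$ | $1-W_D$ |
| $V$ | drift | $\mathbb E\lVert p(t+T)-p(t)\rVert^2$ | $2(1-\cos\theta)$ |

The benchmark is

$$
P_m^*(T)=\inf_K P_m(K,T),
$$

for which the controller is redesigned for every metric and every exposure time.

### C. Main Results

Table 2 lists groups of metrics and a constant for each group.

**Table 2. Constants in Theorems 1 and 2**

| Group $\mathcal M$ | Variance factor $c$ | RMS factor $\sqrt c$ |
|---|---|---|
| $\{A,B\}$ | $3$ | $\sqrt3$ |
| $\{A,B,J\}$ | $9$ | $3$ |
| $\{A,V\}$, or $\{D\}$ | $400$ | $20$ |
| $\{A,D,S,J,B,V\}$ | an absolute constant $c_0$ | $\sqrt{c_0}$ |

**Theorem 1.** *Let $(\mathcal M,c)$ be taken from Table 2. For every system (1), every range $0<T_1\le T_2<\infty$, and every $\varepsilon>0$, there is one controller $K$ such that*

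$$
P_m(K,T)\le c\,\max\{P_m^*(T),\varepsilon\}\qquad\text{for all }m\in\mathcal M,\ T\in[T_1,T_2]. \tag{3}
$$

*The statement is false for $\mathcal M=\{B\}$ with any $c<2$, and for $\mathcal M=\{J\}$ with any $c<4+2\sqrt2\approx6.83$.*

The functions $P_m^*$ are continuous (Lemma 6). Hence $\varepsilon$ can be omitted when they are positive on the range.

The upper bound follows from a result on merging given designs. That result also preserves frequency-domain bounds, such as those on sensitivity peaks and actuator roll-off, up to the RMS factor.

**Theorem 2.** *Let $(\mathcal M,c)$, the system, and the range be as in Theorem 1, and let $K_1,\dots,K_N$ be any controllers. There is a controller $K$ such that*

$$
P_m(K,T)\le c\,\min_i P_m(K_i,T)\qquad\text{for all }m\in\mathcal M,\ T\in[T_1,T_2]. \tag{4}
$$

*In addition, every closed-loop transfer matrix $G_K$ satisfies, in any norm and at every frequency,*

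$$
\|G_K(j\omega)\|\le\sqrt c\,\max_i\|G_{K_i}(j\omega)\|. \tag{5}
$$

The drift metric determines image contrast without any approximation of the blur kernel. For scalar $p$, Gaussianity shows that the mean-square image motion MTF at spatial frequency $\xi$ is

$$
M_K(T,\xi)=\mathbb E\Big|\frac1T\int_0^Te^{-2\pi j\xi p(t)}dt\Big|^2
=\frac2T\int_0^T\Big(1-\frac\tau T\Big)e^{-2\pi^2\xi^2P_V(K,\tau)}d\tau. \tag{6}
$$

**Corollary 1.** *Let $p$ be scalar. For every range $0<T_1\le T_2<\infty$, every finite cutoff $\xi_{\max}$, and every $\varepsilon>0$, there is one controller $K$ such that*

$$
M_K(T,\xi)\ge\sup_{K'}M_{K'}(T,20\xi)-\varepsilon\qquad\text{for all }T\in[T_1,T_2],\ |\xi|\le\xi_{\max}.
$$

## III. Construction of the Controller

The controller is obtained by passing the Youla parameters of several designs through scalar complementary filters. We first reduce the problem to an inequality for these filters that does not involve the system. We then solve that inequality explicitly for blur and jitter, and by the corona theorem for the other metrics.

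### A. Blended Controllers

Controllers correspond one-to-one to stable, proper, real-rational Youla parameters $Q$. Every closed-loop transfer matrix has the form $G_1+G_2QG_3$ with fixed stable $G_1,G_2,G_3$ [8, Ch. 12].

Fix controllers $K_1,\dots,K_N$ with parameters $Q_i$. For $c\ge1$, let $\Phi_c$ be the convex set of $N$-tuples $\phi$ of stable, proper, real-rational scalar filters such that

$$
\sum_i\phi_i=1,\qquad\sum_i|\phi_i(j\omega)|\le\sqrt c\quad\text{for all }\omega .
$$

Let $K_\phi$ be the controller with parameter $\sum_i\phi_iQ_i$. Scalars commute with $G_2$, so

$$
G_{K_\phi}=\sum_i\phi_iG_{K_i}. \tag{7}
$$

Thus every $K_\phi$ satisfies Eq. (5). With the integrable function $h(\omega)=\max_i\|H_{K_i}(j\omega)\|_F^2$, it also satisfies

$$
|P(K_\phi,W)-P(K_\phi,W')|\le\frac c{2\pi}\int|W-W'|\,h\,d\omega. \tag{8}
$$

Call a family of weights *$c$-additive* if

$$
\inf_{\phi\in\Phi_c}\sum_{k=1}^nP(K_\phi,W_k)\le c\sum_{k=1}^n\min_iP(K_i,W_k) \tag{9}
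$$

holds for every system, all $K_1,\dots,K_N$, and every finite list $W_1,\dots,W_n$ of positive multiples of members of the family. Let $H^\infty$ denote the bounded analytic functions on the right half-plane.

**Lemma 1.**

*(a) A family is $c$-additive if, for every such list, there are $\psi_k\in H^\infty$ with*

$$
\sum_k\psi_k=1,\qquad\sum_k\frac{|\psi_k(j\omega)|^2}{\pi_k(\omega)}\le c\ \text{ a.e.},\qquad\text{where }\pi_k=\frac{W_k}{W},\quad W=\sum_kW_k. \tag{10}
$$

*(b) A $c$-additive family remains so when finite positive combinations of its members are added to it, together with weights that are bounded pointwise limits of such combinations.*

*(c) Let $W_1,\dots,W_n$ belong to a $c$-additive family, let $c'>c$, and suppose that no $H_{K_i}$ is zero. Then one $\phi\in\Phi_c$ satisfies $P(K_\phi,W_k)\le c'\min_iP(K_i,W_k)$ for all $k$.*

*Proof.* (a) The weights are even and condition (10) is convex. We may therefore average $\psi_k(s)$ with $\overline{\psi_k(\bar s)}$ and assume that $\psi_k$ is real on the real axis. Let $i(k)$ minimize $P(K_i,W_k)$, and set $\phi_i=\sum_{k:\,i(k)=i}\psi_k$. The Cauchy–Schwarz inequality gives $\sum_i|\phi_i|\le\sqrt c$ and

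$$
W\Big\|\sum_i\phi_iH_{K_i}\Big\|_F^2\le\Big(\sum_k\frac{|\psi_k|^2}{\pi_k}\Big)\sum_kW_k\|H_{K_{i(k)}}\|_F^2 .
$$

Integration gives the bound in Eq. (9), except that the $\phi_i$ need not be rational.

Take their Fejér means in the disk variable $(1-s)/(1+s)$. These are stable, proper, and real-rational. They are averages of rotations of $\phi$, so they lie in $\Phi_c$. They converge to $\phi$ almost everywhere, and dominated convergence gives Eq. (9).

(b) If $W_k=\sum_lW_{kl}$, apply Eq. (9) to the $W_{kl}$ and use $\sum_l\min_iP(K_i,W_{kl})\le\min_iP(K_i,W_k)$. Limits are covered by Eq. (8), which is uniform in $\phi$.

(c) Let $b_k=\min_iP(K_i,W_k)>0$. Consider the vectors $v\in\mathbb R^n$ for which some $\phi\in\Phi_c$ satisfies $v_k\ge P(K_\phi,W_k)/b_k$ for all $k$. They form a convex, upward-closed set. If this set omits $(c',\dots,c')$, separation gives a probability vector $\mu$ with $\mu\cdot v\ge c'$ on the set. This contradicts Eq. (9) for the weights $\mu_kW_k/b_k$ with $\mu_k>0$. ∎

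### B. Rational Filters for Blur and Jitter

For $q\in\{1,2\}$, write $\lambda=\omega^{2q}$. Let $\beta=1+\sqrt2$, and define

$$
c_1=2,\quad L_1(s)=\frac1{1+s},\qquad\qquad
c_2=4+2\sqrt2,\quad L_2(s)=\frac{1+\beta s}{(1+s)(1+\sqrt2s+s^2)} .
$$

**Lemma 2.** *The family $\{\lambda/(\lambda+\kappa):\kappa\ge0\}$ is $c_q$-additive.*

*Proof.* We use twice the identity

$$
\sum_k\frac{|\psi_k|^2}{\pi_k}=1+\sum_k\frac{|\psi_k-\pi_k|^2}{\pi_k},\qquad\text{valid when }\sum_k\psi_k=\sum_k\pi_k=1. \tag{11}
$$

*Two filters.* On the imaginary axis,

$$
(1+\lambda)|L_q|^2+\frac{1+\lambda}{\lambda}|1-L_q|^2=c_q .
$$

For $q=1$, both terms equal one. For $q=2$, they equal $(1+\beta^2\omega^2)/(1+\omega^2)$ and $(\beta^2+\omega^2)/(1+\omega^2)$, and $1+\beta^2=c_2$. Equation (11) then gives

$$
\Big|L_q(j\omega)-\frac1{1+\lambda}\Big|^2=(c_q-1)\frac{\lambda}{(1+\lambda)^2}. \tag{12}
$$

*Any number of filters.* Let $W_k=a_k\lambda/(\lambda+\kappa_k)$ with $a_k>0$. Weights with equal $\kappa_k$ can be merged, and their common filter split in proportion to $a_k$, without changing the sum in Eq. (10). We therefore assume that the $\kappa_k$ are distinct. Define

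$$
a=\sum_ka_k,\qquad g(\lambda)=\sum_k\frac{a_k}{\lambda+\kappa_k}.
$$

The function $g$ has $n-1$ simple zeros $-\nu_l<0$, one between each pair of adjacent poles. Put

$$
\gamma_l=-g'(-\nu_l)=\sum_k\frac{a_k}{(\kappa_k-\nu_l)^2}>0 .
$$

Partial fractions give

$$
\pi_k=\frac{a_k}{(\lambda+\kappa_k)g(\lambda)}=\frac{a_k}a+\sum_lb_{kl}\frac{\nu_l}{\lambda+\nu_l},\qquad
b_{kl}=\frac{a_k}{\nu_l\gamma_l(\nu_l-\kappa_k)}, \tag{13}
$$

$$
\frac1{g(\lambda)}=\frac1{g(0)}+\frac\lambda a+\sum_l\frac{\lambda}{\nu_l\gamma_l(\lambda+\nu_l)}, \tag{14}
$$

where $1/g(0)=0$ if some $\kappa_k=0$.

The $\pi_k$ would be ideal filters, but they are not causal. Replace each low-pass term in Eq. (13) by a scaled copy of $L_q$:

$$
\psi_k(s)=\frac{a_k}a+\sum_lb_{kl}\,L_q\big(s/\nu_l^{1/(2q)}\big). \tag{15}
$$

Since $g(-\nu_l)=0$, we have $\sum_kb_{kl}=0$, and hence $\sum_k\psi_k=1$. By Eq. (12), on the imaginary axis,

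$$
\psi_k-\pi_k=\sum_lb_{kl}e_l,\qquad|e_l|^2=(c_q-1)\frac{\lambda\nu_l}{(\lambda+\nu_l)^2}.
$$

*Orthogonality of the errors.* For $l\ne l'$,

$$
\sum_k\frac{a_k}{(\kappa_k-\nu_l)(\kappa_k-\nu_{l'})}=\frac{g(-\nu_l)-g(-\nu_{l'})}{\nu_l-\nu_{l'}}=0 .
$$

Writing $\lambda+\kappa_k=(\lambda+\nu_l)+(\kappa_k-\nu_l)$ and using $g(-\nu_{l'})=0$, we obtain for all $l,l'$

$$
\sum_k\frac{b_{kl}b_{kl'}}{\pi_k}
=\frac{g(\lambda)}{\nu_l\nu_{l'}\gamma_l\gamma_{l'}}\sum_k\frac{a_k(\lambda+\kappa_k)}{(\kappa_k-\nu_l)(\kappa_k-\nu_{l'})}
=\delta_{ll'}\frac{g(\lambda)(\lambda+\nu_l)}{\nu_l^2\gamma_l}.
$$

Equations (11) and (14) now give

$$
\sum_k\frac{|\psi_k|^2}{\pi_k}=1+(c_q-1)\,g(\lambda)\sum_l\frac{\lambda}{\nu_l\gamma_l(\lambda+\nu_l)}\le c_q .
$$

Lemma 1(a) completes the proof. ∎

The exact blur and jitter weights are close to weights covered by Lemmas 1(b) and 2. The following bounds are proved in the Appendix.

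**Lemma 3.** *For all $\theta\ne0$,*

$$
1\le W_B(\theta)\,\frac{\theta^2+12}{\theta^2}\le1.49, \tag{16}
$$

$$
0.88\le W_B(\theta)\,\frac{\sqrt{\theta^4+144}}{\theta^2}\le1.155, \tag{17}
$$

$$
0.945\le W_J(\theta)\,\frac{\theta^4+840}{\theta^4}\le1.24. \tag{18}
$$

### C. Filters for Displacement, Smear, and Drift

The weights $W_D$, $W_S$, and $W_V$ have infinitely many zeros, so they are not comparable to rational functions. We treat them through their geometric means.

For $\zeta=\sigma+j\eta$ with $\sigma>0$, write $\omega=\eta+\sigma t$ and define

$$
E_\zeta[U]=\frac1\pi\int\frac{U(\eta+\sigma t)}{1+t^2}\,dt,\qquad\Gamma_\zeta(U)=\exp E_\zeta[\ln U].
$$

The mean $\Gamma_\zeta$ is monotone and multiplicative. It satisfies $\Gamma_\zeta(U)\le E_\zeta[U]$, and $\Gamma_\zeta(t^2+b^2)=(1+b)^2$ for $b\ge0$. For nonzero $f\in H^\infty$, and for $f(s)=s$, we have $\Gamma_\zeta(|f(j\omega)|^2)\ge|f(\zeta)|^2$. Equality holds for outer functions.

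We use the following form of the corona theorem.

**Theorem (Treil and Wick [13, Theorem 0.6]).** *Let $F=(F_1,\dots,F_n)$ have entries in $H^\infty$. Suppose that $\|F\|=1$ a.e. on the boundary and $\|F\|^2\ge1/\Lambda$ in the interior. Then there are $g_k\in H^\infty$ such that*

$$
\sum_kF_kg_k=1,\qquad\sum_k|g_k|^2\le(2+2e\Lambda\ln\Lambda)^2 .
$$

This is the single-column case of their theorem, transferred to the half-plane. The subharmonic function required there is $\ln(\Lambda\|F\|^2)$. It takes values in $[0,\ln\Lambda]$, and its normalized Laplacian equals $\|\partial\Pi\|^2$ for $\Pi=FF^*/\|F\|^2$. Their bound $1+2\sqrt{b(b+1)}$, with $b=e\Lambda\ln\Lambda$, is at most $2+2b$.

**Lemma 4.** *Let $W_1,\dots,W_n$ be weights whose logarithms are integrable against $d\omega/(1+\omega^2)$. Suppose that*

$$
\Gamma_\zeta\Big(\sum_kW_k\Big)\le\Lambda\sum_k\Gamma_\zeta(W_k)\qquad\text{whenever }\operatorname{Re}\zeta>0. \tag{19}
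$$

*Then Eq. (10) has a solution with $c=(2+2e\Lambda\ln\Lambda)^2$.*

*Proof.* Let $F_k$ be the outer function with $|F_k(j\omega)|^2=\pi_k$. Then $\|F\|=1$ on the boundary, and $|F_k(\zeta)|^2=\Gamma_\zeta(W_k)/\Gamma_\zeta(W)$. The corona theorem applies, and $\psi_k=F_kg_k$ solves Eq. (10). ∎

**Lemma 5.** *Let each $W_k$ be a positive multiple of some $W_m(\omega T)$, where $m\in\mathcal M$ and $T>0$ may depend on $k$. For $\mathcal M=\{A,V\}$ or $\mathcal M=\{D\}$, Eq. (19) holds with $\Lambda=3$. For all six metrics together, it holds with an absolute constant $\Lambda_0$.*

*Proof.* *Drift and accuracy.* For $b\ge0$, partial fractions give

$$
E_\zeta\Big[\frac{\cos bt}{t^2+4}\Big]=\frac13\Big(e^{-b}-\frac12e^{-2b}\Big).
$$

With $b=\sigma T$, it follows that

$$
E_\zeta\Big[\frac{W_V(\omega T)}{t^2+4}\Big]
=\frac{1-2e^{-b}\cos\eta T+e^{-2b}\cos\eta T}3
\le\frac{|1-e^{-\zeta T}|^2}3\le\frac{\Gamma_\zeta(W_V(\omega T))}3 .
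$$

For $W_A=1$, the left side is $1/6$, so the same bound holds. Therefore

$$
\Gamma_\zeta(W)=9\,\Gamma_\zeta\Big(\frac W{t^2+4}\Big)\le9\sum_kE_\zeta\Big[\frac{W_k}{t^2+4}\Big]\le3\sum_k\Gamma_\zeta(W_k).
$$

*Displacement.* Equation (19) is unchanged when all weights are multiplied by $\omega^2$. This operation turns displacement weights into multiples of drift weights.

*All six metrics.* Call $U\ge0$ *regular of order $r$* if, for some constant $C$,

$$
U(\eta+\sigma t)\le C(1+t^2)^r\,\Gamma_\zeta(U)\qquad\text{for all }\zeta,t. \tag{20}
$$

Positive multiples and dilations of $U$ satisfy Eq. (20) with the same $C$. Orders add under multiplication. Regularity also passes to any function that lies between two positive multiples of $U$.

We claim that $|f(j\omega)|^2$ is regular of order one for each of

$$
f_1=s,\qquad f_2=\frac s{s+1},\qquad f_3=1-e^{-s},\qquad f_4=\frac{s+1}{s^2}Z(s),
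$$

where $Z(s)=s-2+(s+2)e^{-s}$. For $f_1$, use $|\omega|\le|\zeta|\sqrt{1+t^2}$. The other three functions are bounded and have bounded derivatives on the closed right half-plane. Hence

$$
|f(j\omega)-f(\zeta)|\le C'\min\{1,|j\omega-\zeta|\}\le C'\sqrt{1+t^2}\,\min\{1,\sigma\}.
$$

It suffices to bound $|f(\zeta)|$ below by a positive multiple of $\min\{1,\sigma\}$. This is immediate for $f_2$ and $f_3$.

For $f_4$, note that $Z(s)=s^3/6+O(s^4)$ and

$$
Z(s)=s(1-e^{-s})\Big(\coth\frac s2-\frac2s\Big)=s(1-e^{-s})\sum_{k\ge1}\frac{4s}{s^2+4\pi^2k^2}.
$$

The terms of the sum have positive real part when $\operatorname{Re}s>0$. They have imaginary parts of one sign when $s=j\omega$ and $0<|\omega|\le5$. Thus the only zero of $f_4$ in the closed right half-disk of radius 5 is a simple zero at the origin. This gives the lower bound on that half-disk.

For $|\zeta|\ge5$, we have $|\zeta-2|/|\zeta+2|\ge\max\{1-8\sigma/25,\ 3/7\}$. Consequently,

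$$
|f_4(\zeta)|\ge\frac{|\zeta-2|}{|\zeta+2|}-e^{-\sigma}\ge0.06\min\{1,\sigma\},
$$

which proves the claim.

For $m=A,D,V,S$, the function $\omega^2W_m(\omega)$ equals $|f_1|^2$, $|f_3|^2$, $|f_1f_3|^2$, and $3|f_2f_4|^2$, respectively. For $m=B,J$, Lemma 3 shows that it is comparable to $|f_1f_2|^2$ and $|f_1f_2^2|^2$. Every $\omega^2W_k$ therefore satisfies Eq. (20) with $r=3$ and one absolute $C$. Sum these inequalities and apply $\Gamma_\zeta$. Since $\Gamma_\zeta((1+t^2)^3)=64$, Eq. (19) follows with $\Lambda_0=64C$. ∎

These factorizations also show that all six weights have the integrable logarithms required in Lemma 4.

### D. Proofs of the Upper Bounds

*Proof of Theorem 2.* If some $H_{K_i}=0$, take $K=K_i$. Otherwise, we first prove Eq. (4) on an arbitrary finite set of exposure times, with $0.997c$ in place of $c$.

For $\{A,B\}$, apply Lemma 1(c) and Lemma 2 with $q=1$ to the weights $1$ and $\theta^2/(\theta^2+12)$. By Eq. (16), any factor above $2\times1.49=2.98$ is attained.

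For $\{A,B,J\}$, use $q=2$ and the weights $1$, $\theta^4/(\theta^4+840)$, and

$$
\frac{\theta^2}{\sqrt{\theta^4+144}}=\frac1\pi\int_0^\pi\frac{\theta^4}{\theta^4+144\sin^2\alpha}\,d\alpha .
$$

Lemma 1(b) covers the last weight through its Riemann sums. In each of Eqs. (17) and (18), the upper bound is at most $1.3125$ times the lower bound. Hence any factor above $1.3125\,c_2<8.963$ is attained.

For the last two rows of Table 2, combine Lemmas 1, 4, and 5. We have $(2+6e\ln3)^2<397$, and we may take $c_0=2(2+2e\Lambda_0\ln\Lambda_0)^2$.

In every case the filters lie in $\Phi_c$, so Eq. (5) holds. By Eq. (8), the functions $T\mapsto P_m(K_\phi,T)$, $\phi\in\Phi_c$, are equicontinuous on $[T_1,T_2]$. The functions $\min_iP_m(K_i,T)$ are continuous and positive there. A sufficiently fine grid therefore gives Eq. (4) on the whole range, even with $0.998c$ in place of $c$. ∎

**Lemma 6.** *Each $P_m^*$ is continuous on $(0,\infty)$.*

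*Proof.* As an infimum of continuous functions, $P_m^*$ is upper semicontinuous. For the other direction, fix $T$ and a controller $K_0$. Write $W=W_m(\omega T)$ and $W'=W_m(\omega T')$. Let $\phi$ be the outer function with $|\phi|^2=\min\{1,W'/W\}$ and $\phi(1)>0$.

Dilation is continuous in $L^1(d\omega/(1+\omega^2))$, and this space contains $\ln W_m$. Hence $\phi(1)\to1$ as $T'\to T$. Since $E_1[|1-\phi|^2]\le2-2\phi(1)$, dominated convergence gives

$$
\Delta(T')^2:=\frac1{2\pi}\int W\,|1-\phi|^2\,\|H_{K_0}\|_F^2\,d\omega\to0 .
$$

Blend any controller $K'$ with $K_0$, using the Fejér means of $(\phi,1-\phi)$. Because $W|\phi|^2\le W'$, the triangle inequality gives

$$
P_m^*(T)^{1/2}\le P_m(K',T')^{1/2}+\Delta(T').
$$

Take the infimum over $K'$ and let $T'\to T$. ∎

*Proof of Eq. (3).* For each $m$ and $T$, choose a controller whose metric is less than $1.001\max\{P_m^*(T),\varepsilon\}$. By Lemma 6, this inequality persists near $T$. Finitely many such controllers cover all $m\in\mathcal M$ and $T\in[T_1,T_2]$. Merge them with the factor $0.998c$ obtained above. ∎

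*Proof of Corollary 1.* Apply Eq. (3) to $P_V$ on $[T_0,T_2]$, with $0<T_0<T_1$ and tolerance $\varepsilon'$. For every $K'$ and every $\tau$ in this range,

$$
e^{-2\pi^2\xi^2P_V(K,\tau)}\ge e^{-2\pi^2(20\xi)^2P_V(K',\tau)}-800\pi^2\xi_{\max}^2\varepsilon' .
$$

The lags $\tau<T_0$ carry mass at most $2T_0/T_1$ in Eq. (6). Choose $T_0$ and $\varepsilon'$ small. ∎

*Remark (nonlinear feedback).* Stationary nonlinear laws do not lower the benchmark $P_m^*$. In the observer form of the Youla parameterization, $p=G_1w+G_2v$, and the residual $r=G_3w$ does not depend on $v$. Let $v(t)$ be any finite-variance function of the past of $r$, jointly stationary with $w$. Let $\tilde v(t)$ be its projection on the closed linear span of that past. By Gaussianity, $v-\tilde v$ is uncorrelated with every linear functional of $w$. Replacing $v$ by $\tilde v$ therefore increases no metric in Table 1. Finally, $\tilde v$ is a mean-square limit of signals $Qr$ with $Q$ stable, rational, and strictly proper.

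## IV. Examples

The first example proves the lower bounds in Theorem 1. The second determines the order of the control effort required. Throughout, $\|\cdot\|$ is the $H_2$ norm.

### A. First- and Second-Order Nonminimum-Phase Zeros

For $q=1$, take $m=B$ and $\kappa=12$. For $q=2$, take $m=J$ and $\kappa=720$. In both cases $W_m\le1$, $W_m(\theta)\to1$ as $\theta\to\infty$, and $\kappa W_m(\theta)/\theta^{2q}\to1$ as $\theta\to0$. Define the following polynomials.

| $q$ | $d(s)$ | $r_0$ | $r_1$ | $r_2$ |
|---|---|---|---|---|
| 1 | $s+1$ | $1$ | $1$ | $2$ |
| 2 | $s^2+\sqrt2s+1$ | $\beta s-1$ | $s-\beta$ | $2\sqrt2\,\beta(s-1)$ |

Here $r_1\equiv s^qr_0$ and $r_2\equiv d\,r_0$ modulo $d(-s)$. Also, $|d(j\omega)|^2=1+\omega^{2q}$. For $\deg r<q$, the value $\|r/d\|^2$ is a fixed multiple of the sum of the squared coefficients of $r$. Therefore

$$
\|r_2/d\|^2=c_q\big(\|r_0/d\|^2+\|r_1/d\|^2\big). \tag{21}
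$$

Consider the system

$$
p=\frac{r_0(s)}{d(s)}\,w+\frac{d(-s)}{(s+1)d(s)}\,u,\qquad y=w. \tag{22}
$$

Its attainable closed loops are exactly the stable, strictly proper, real-rational $H$ that agree with $r_0/d$ at the zeros of $d(-s)$. Among such functions with any prescribed values at those zeros, the one of the form $r/d$ with $\deg r<q$ has the least norm. This holds because $r/d$ is orthogonal to $(d(-s)/d(s))H_2$.

We compare the exposure times $n$ and $1/n$ as $n\to\infty$.

*Separate designs.* The choice $H=r_0/d$ gives $P_m^*(n)\le\|r_0/d\|^2$. For the short exposure, let $\tilde r_\delta$ be the remainder of $(s+\delta)^qr_0$ modulo $d(-s)$, where $\delta>0$. The closed loop $H_\delta=\tilde r_\delta/((s+\delta)^qd)$ is attainable. By dominated convergence, $\kappa n^{2q}$ times its metric at $T=1/n$ tends to $\|s^qH_\delta\|^2\le\|\tilde r_\delta/d\|^2$. Since $\tilde r_\delta\to r_1$ as $\delta\to0$,

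$$
\limsup_n\big[P_m^*(n)+\kappa n^{2q}P_m^*(1/n)\big]\le\|r_0/d\|^2+\|r_1/d\|^2. \tag{23}
$$

*One design.* Define

$$
W^{(n)}(\omega)=W_m(n\omega)+\kappa n^{2q}W_m(\omega/n),\qquad
\chi(s)=\Big(\frac{s}{(s+\delta)(1+\delta s)}\Big)^{q+1}.
$$

By Lemma 3, $W^{(n)}$ is at least a fixed positive multiple of $\min\{1,\omega^{2q}\}$ for all $n\ge1$. Thus $|\chi d|^2\le W^{(n)}$ when $|\omega|$ is small or large, uniformly in $n$. On the remaining compact set, $|\chi|<1$ and $W^{(n)}\to|d|^2$ uniformly.

For large $n$, every controller therefore satisfies $P(K,W^{(n)})\ge\|\chi dH_K\|^2$. At the zeros of $d(-s)$, the function $\chi dH_K$ equals $\chi r_2/d$, and $\chi\to1$ there as $\delta\to0$. The least-norm property gives

$$
\liminf_n\,\inf_K\big[P_m(K,n)+\kappa n^{2q}P_m(K,1/n)\big]\ge\|r_2/d\|^2. \tag{24}
$$

If $c<c_q$, Eqs. (21), (23), and (24) contradict Eq. (3) for large $n$ and small $\varepsilon$. This completes the proof of Theorem 1. ∎

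The same argument applies to the weights $\theta^{2q}/(\theta^{2q}+\kappa)$. The constants in Lemma 2 are thus exactly optimal.

The case $q=1$ also gives the mismatch mentioned in Section I. The minimum-variance closed loop is $1/(s+1)$, whose jitter variance has order $T$ as $T\to0$. The attainable loop $4/(s+1)^3$ has jitter variance of order $T^4$.

### B. Control Effort

Define the effort of a controller as the steady-state value of $\mathbb E[u^\top u]$. For a feasible budget $\mathcal E$, let $P_J^{\mathcal E}(T)$ be the infimum of the jitter variance over controllers with effort at most $\mathcal E$.

**Theorem 3.**

*(a) For every system (1), every range $0<T_1\le T_2<\infty$, and every $\varepsilon>0$, some controller with effort at most $9\mathcal E\,(1+\log_2(T_2/T_1))$ satisfies $P_J(K,T)\le250\max\{P_J^{\mathcal E}(T),\varepsilon\}$ on the range.*

*(b) Let $c\ge1$, $N\ge1$, and $R=1000\sqrt c$. There are a system and a range with $T_2/T_1=R^{N-1}$ such that, for $\mathcal E=1$ and small $\varepsilon$, every controller satisfying $P_J(K,T)\le c\max\{P_J^{\mathcal E}(T),\varepsilon\}$ on the range has effort at least $N/25$.*

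*Proof.* (a) At each time $2^kT_1$ in the range, choose a controller within the budget whose jitter is at most $1.001\max\{P_J^{\mathcal E},\varepsilon\}$. Merge these controllers by Theorem 2. Equation (5), applied to the map from $w$ to $u$, gives the effort bound.

Let $\rho=1.24/0.945$. For $T'\le T\le2T'$, Eq. (18) gives

$$
\rho^{-1}W_J(\omega T')\le W_J(\omega T)\le16\rho\,W_J(\omega T').
$$

The resulting factor on the whole range is at most $9\times16\rho^2\times1.001<250$.

(b) Let $F(s)=4s/(s+1)^3$, so that $\|F\|^2=1$ and $\|sF\|^2=\|F/s\|^2=3$. For $k=1,\dots,N$, put $\omega_k=R^k$ and $F_k(s)=\omega_k^{-1/2}F(s/\omega_k)$. Consider

$$
y_k=F_kw_k,\qquad p=\frac1{s+1}\Big(u+\sum_ky_k\Big),
$$

with the range $[1/\omega_N,1/\omega_1]$.

The law $u=-y_k$ has effort one. Since $W_J(\theta)\le\min\{1,\theta^4\}$, each uncancelled source $l$ contributes at most $3\omega_k^{-2}R^{-2|l-k|}$ to its jitter at $T=1/\omega_k$. Hence $P_J^{\mathcal E}(1/\omega_k)\le8/(R\omega_k)^2$. Take $\varepsilon\le8/(R\omega_N)^2$.

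Every controller has the form $u=\sum_kQ_ky_k$ with stable $Q_k$. Let $\|\cdot\|_k$ be the $H_2$ norm restricted to the band $\omega_k\le|\omega|\le2\omega_k$. On this band, Eq. (18) gives

$$
\frac{W_J(\omega/\omega_k)}{1+\omega^2}\ge\frac1{4500\,\omega_k^2}.
$$

The assumed jitter bound therefore implies

$$
\|(1+Q_k)F_k\|_k^2\le\frac{36000\,c}{R^2}<0.04,
\qquad\text{whereas}\qquad
\|F_k\|_k^2=\frac{16}\pi\int_1^2\frac{\omega^2\,d\omega}{(1+\omega^2)^3}>0.16 .
$$

Thus $\|Q_kF_k\|\ge0.2$ for each $k$, and the effort $\sum_k\|Q_kF_k\|^2$ is at least $N/25$. ∎

## V. Conclusion

For a linear pointing system with unconstrained effort, the conflict among exposure times and pointing variances is bounded by an absolute constant. For accuracy, blur, and jitter together, the best possible RMS factor lies between 2.61 and 3. Scheduling LTI controllers on the exposure time can therefore gain at most a factor of 3 in these metrics over a suitable fixed controller. It can, however, save a logarithmic factor in control effort.

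The results concern traces for a fixed weighting of the axes, and they do not bound the order of the controller in Theorem 1. Time-varying controllers that know when the shutter opens are not covered. The constant $c_0$ has not been evaluated, and the factor 20 in the MTF bound is not claimed to be sharp.

## Appendix

We prove Lemma 3. Let $\theta>0$ and $z=\theta^2$. Taylor's inequalities for the cosine give

$$
\max\Big\{1-\frac4z,\ \frac z{12}\Big(1-\frac z{30}\Big)\Big\}\le W_B\le\min\Big\{1,\ \frac z{12}X(z)\Big\},\qquad X(z)=1-\frac z{30}+\frac{z^2}{1680}.
$$

*Equation (16).* The lower bound follows from $(1-z/30)(1+z/12)\ge1$ for $z\le18$ and $(1-4/z)(1+12/z)\ge1$ for $z\ge6$. The upper bound has four cases.

- For $z\le18$, the cubic $X(z)(1+z/12)$ is increasing and is below $1.483$ at $z=18$.
- For $18\le z\le22$, we have $\cos\theta\le0$, so the ratio is at most $(1-2/z)(1+12/z)<1.483$.
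- For $22\le z\le25$, we have $\cos\theta\le0.3$, so the ratio is at most $1+10.6/z<1.483$.
- For $z\ge25$, the ratio is at most $1+12/z\le1.48$.

*Equation (17).* On $[0,8]$, the function $(1-z/30)\sqrt{1+z^2/144}$ decreases to a value above $0.881$. On $[8,\infty)$, the function $(1-4/z)\sqrt{1+144/z^2}$ has critical points only at 12 and 24. It exceeds $0.9$ at these points, at 8, and at infinity.

For $z\ge21$, the ratio is at most $\sqrt{1+144/441}<1.152$. For $z\le21$, convexity gives $\sqrt{1+z^2/144}\le1+z/20$. The cubic $X(z)(1+z/20)$ is increasing and is below $1.154$ at $z=21$.

*Equation (18).* Table 1 gives

$$
W_J=1-\frac{8z+24+(4z-24)\cos\theta-24\theta\sin\theta}{z^2}
=\sum_{k\ge4}(-1)^k\frac{8(2k-1)(k-3)}{(2k)!}z^{k-2}.
$$

The two trigonometric terms have combined amplitude $\sqrt{16z^2+384z+576}\le4z+48$. With $v=1/z$, it follows that

$$
Y_-(v):=1-12v-72v^2\le W_J\le1-4v+24v^2=:Y_+(v).
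$$

For $z\le51$, the terms of the series decrease in modulus from $k=5$ onward. Thus $X_-\le720W_J/z^2\le X_+$, where

$$
X_-=1-\frac z{35}+\frac{z^2}{2520}-\frac{z^3}{291060},\qquad X_+=X_-+\frac{z^4}{48432384}.
$$

On an interval, a polynomial lies between its smallest and largest Bernstein coefficients. Table 3 lists these coefficients, rounded to four decimals. The first three rows prove the lower bound $0.945$, and the last two prove the upper bound $1.24$. ∎

**Table 3. Bernstein coefficients**

| Polynomial | Interval | Coefficients |
|---|---|---|
| $(840+z^2)X_-/720$ | $0\le z\le25$ | 1.1667, 1.0000, 0.9491, 0.9456, 0.9644, 0.9768 |
| $(1+840v^2)Y_-$ | $0.01\le v\le0.04$ | 0.9461, 0.9468, 1.0119, 1.0571, 0.9489 |
| $(1+840v^2)Y_-$ | $0\le v\le0.01$ | 1.0000, 0.9700, 0.9528, 0.9459, 0.9461 |
| $(840+z^2)X_+/720$ | $0\le z\le51$ | 1.1667, 0.8833, 0.9211, 0.9902, 1.0603, 1.0861, 1.2375 |
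| $(1+840v^2)Y_+$ | $0\le v\le1/51$ | 1.0000, 0.9804, 1.0161, 1.1009, 1.2314 |

## References

[1] Lucke, R. L., Sirlin, S. W., and San Martin, A. M., "New Definitions of Pointing Stability: AC and DC Effects," *Journal of the Astronautical Sciences*, Vol. 40, No. 4, 1992, pp. 557–576.

[2] Pittelkau, M. E., and McKinley, W. G., "Optical Transfer Functions, Weighting Functions, and Metrics for Images with Two-Dimensional Line-of-Sight Motion," *Optical Engineering*, Vol. 55, No. 6, 2016, 063108.

[3] Bayard, D. S., "State-Space Approach to Computing Spacecraft Pointing Jitter," *Journal of Guidance, Control, and Dynamics*, Vol. 27, No. 3, 2004, pp. 426–433.

[4] Seiler, P., Pittelkau, M. E., and Biertümpfel, F., "Method to Compute Pointing Displacement, Smear, and Jitter Covariances for Optical Payloads," arXiv preprint, February 2026.

[5] Cheyssial, F., Mugnier, L. M., and Petit, C., "Optimal Exposure Time for Satellite Imaging? A Trade-Off Between Residual Tip-Tilt and Registration Accuracy," arXiv:2609.17023, 2026.

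[6] Boyd, S. P., and Barratt, C. H., *Linear Controller Design: Limits of Performance*, Prentice Hall, 1991.

[7] Khargonekar, P. P., and Rotea, M. A., "Multiple Objective Optimal Control of Linear Systems: The Quadratic Norm Case," *IEEE Transactions on Automatic Control*, Vol. 36, No. 1, 1991, pp. 14–24.

[8] Zhou, K., Doyle, J. C., and Glover, K., *Robust and Optimal Control*, Prentice Hall, 1996.

[9] Cwikel, M., McCarthy, J. E., and Wolff, T. H., "Interpolation Between Weighted Hardy Spaces," *Proceedings of the American Mathematical Society*, Vol. 116, 1992, pp. 381–388.

[10] Kislyakov, S. V., "Interpolation of $H^p$-Spaces: Some Recent Developments," *Israel Mathematical Conference Proceedings*, Vol. 13, 1999, pp. 102–140.

[11] Rychkov, V. S., "On Restrictions and Extensions of the Besov and Triebel–Lizorkin Spaces with Respect to Lipschitz Domains," *Journal of the London Mathematical Society*, Vol. 60, 1999, pp. 237–257.

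[12] Kalyabin, G. A., "The Best Extension Operators for Sobolev Spaces on the Half-Line," *Funktsional'nyi Analiz i ego Prilozheniya*, Vol. 36, No. 2, 2002, pp. 28–37.

[13] Treil, S., and Wick, B. D., "Analytic Projections, Corona Problem and Geometry of Holomorphic Vector Bundles," *Journal of the American Mathematical Society*, Vol. 22, 2009, pp. 55–76; arXiv:math/0702756.
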